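# How Many Factors Does Nature Need? Robust Intervention in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) knows the mean and variance of every network link, but not the correlations among the links entering an agent. When her intervention travels one step, the worst case has one common factor per agent (Jeong, Lim, and Shin, 2026). We ask how many factors an adversarial Nature needs when the intervention travels through $k$ tiers, and how much risk a stress test with too few factors misses. We consider acyclic networks with independent rows under quadratic loss. If mean links are nonnegative, two factors per agent suffice at every depth. In that class, the largest ratio of the true worst-case variance to the one found by the best one-factor test is $\pi\sqrt{k/48}$, up to an additive error below $2.1$. If mean links can take both signs, the largest ratio for an $r$-factor test is exactly $\gamma_r^{-\lfloor (k-1)/2\rfloor}$, where $1/\gamma_r$ is the rank-$r$ positive semidefinite Grothendieck constant. Guaranteeing a fixed accuracy then requires a number of factors linear in $k$.

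Keywords: robust intervention; correlation risk; stress test; factor structure; Grothendieck inequality

## 1 Introduction

A subsidy to a parts supplier reaches consumers only after passing through several tiers of firms. A planner who is unsure how the links along the way comove will usually evaluate the subsidy against scenarios driven by a few common shocks. Jeong, Lim, and Shin (2026) justify this practice for interventions that travel a single step. They show that Nature's worst-case covariance matrix for the links entering each agent has rank one.

This paper asks how many factors Nature needs once effects propagate, and what it costs to allow her too few. We keep their information structure and quadratic loss, and let the outcome be the equilibrium $(\mathbf I-\mathbf G)^{-1}\mathbf x$. We assume that the network is acyclic and that its rows are independent.

Propagation gives Nature two aims. At each agent she can create new noise, by aligning the links with the signs of the suppliers' mean outcomes. She can also amplify the noise that those suppliers have inherited. The two aims may call for different correlations, and additional factors let her compromise between them.

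Our main result concerns networks of complements, in which mean links are nonnegative (Theorem 1). Two factors per agent are enough, whatever the size and depth of the network. One factor is not enough, and the damage follows a square-root law. At depth $k$, the best one-factor test can understate the worst-case variance by a multiple of $\pi\sqrt{k/48}+O(1)$, and by no more.

With mean links of both signs, no fixed number of factors suffices (Theorem 2). The largest understatement is exponential in depth, and we compute it exactly for every depth and every number of factors. At depth 21, one factor misses a multiple of at most $4.1$ under complements. With mixed signs it can miss a multiple of about $91$, and two factors can miss a multiple of about $11$.

These gaps carry over to policy. The largest loss from optimizing against the restricted test lies between a quarter of the gap and the gap itself (Proposition 1). Under complements, the square-root bound also holds, with a larger constant, when depth is replaced by the elasticity of risk with respect to link variances (Proposition 2).

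### 1.1 Related Literature

**Intervention in networks.** The closest paper is Jeong, Lim, and Shin (2026), which adds correlation uncertainty to the targeting problem of Galeotti et al. (2020). Their online appendix studies a second-order truncation of the equilibrium with independent rows. It cautions that rank one may fail at higher orders, because walks can revisit an agent. We show that it fails even without cycles, and we measure the failure. Cianfanelli et al. (2026) let an adversary correlate additive shocks under a single variance budget, which yields a rank-one worst case. Their links are known, so correlation risk does not compound across tiers.

**Robustness to correlation.** Agrawal et al. (2012) and Chen et al. (2020) compare worst-case dependence with independence. Our benchmark is the worst dependence that $r$ factors can generate. The variance recursion that we use is standard for systems with multiplicative noise (e.g., Bamieh and Filo, 2018).

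**Grothendieck inequalities.** For a single positive semidefinite quadratic form, the sharp cost of a rank constraint is known. See Grothendieck (1953), Rietz (1974), and Nesterov (1998) for rank one, and Briët, Buhrman, and Toner (2009) and Briët, de Oliveira Filho, and Vallentin (2009) for rank $r$. Theorem 2 takes that constant as given and determines how it compounds. Theorem 1 cannot be obtained this way, since iterating any constant above one gives an exponential bound. Its proof uses the rounding of Goemans and Williamson (1995), an inequality of Glasser (1962), and a change of variables due to Modica and Mortola (1977). Our folding step is a familiar symmetrization for vector spins, and the role of the second factor resembles transverse ordering in random-field spin models (Crawford, 2010). To our knowledge, the square-root law and the exponent in Theorem 2 are new.

## 2 Model

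### 2.1 Environment and Robust Objective

**Network.** There are $n$ agents. The random link $\mathbf G_{ij}$ measures the effect of $j$ on $i$. It has known mean $m_{ij}$ and known variance $v_{ij}^2$. We call $j$ a *parent* of $i$ if $m_{ij}\ne0$ or $v_{ij}>0$.

**Standing properties.** Two properties hold throughout.

(A) **Acyclicity.** The parent relation has no directed cycle or self-loop.¹

(B) **Independent rows.** The rows of $\mathbf G$ are mutually independent.

The *tier* $h(i)$ is the number of links on a longest directed path ending at $i$. The *depth* of the network is its largest tier. A *network of complements* has $m_{ij}\geq0$ for all $i,j$.

**Intervention.** The DM chooses $\mathbf x\in\mathbb R^n$. Nature then chooses the law of each row, subject to the known means and variances. Outcomes solve $\mathbf y=\mathbf x+\mathbf G\mathbf y$, and the DM's loss is
$$\mathrm E\|\mathbf y-\mathbf z\|^2+\|\mathbf C^{1/2}(\mathbf x-\mathbf x^0)\|^2 .$$
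Here $\mathbf z$ is a target, $\mathbf x^0$ is a reference allocation, and $\mathbf C$ is positive semidefinite. Let $\overline{\mathbf G}=(m_{ij})$ and $\mathbf L=(\mathbf I-\overline{\mathbf G})^{-1}$. Write $\boldsymbol\ell_j$ for the $j$th column of $\mathbf L$, and set $\bar{\mathbf y}=\mathbf L\mathbf x$.

¹ Some such restriction is needed. If $\mathbf G_{21}=1$ and $\mathbf G_{12}$ is a nondegenerate Gaussian, the two-agent equilibrium has infinite second moment unless $x_1+x_2=0$.

### 2.2 Stress Tests and the Factor Gap

Appendix A shows that $\mathrm E\mathbf y=\bar{\mathbf y}$, and that the loss depends on Nature's choice only through the row covariance matrices $\mathbf B_i$. An *$r$-factor test* lets Nature choose any profile with $\operatorname{rank}\mathbf B_i\le r$ for all $i$. Equivalently,
$$(\mathbf B_i)_{jl}=v_{ij}v_{il}\langle\mathbf u_j,\mathbf u_l\rangle$$
for unit vectors $\mathbf u_j\in\mathbb R^r$, which may depend on $i$. The case $r=\infty$ is the unrestricted problem.

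Let $\sigma_i^r$ be the largest value of $\operatorname{Var}(y_i)$ in the $r$-factor test. One profile attains all these maxima at once (Appendix A). The test therefore reports the risk $R_r(\mathbf x)=\sum_i\sigma_i^r$ and the loss
$$F_r(\mathbf x)=\|\mathbf L\mathbf x-\mathbf z\|^2+\|\mathbf C^{1/2}(\mathbf x-\mathbf x^0)\|^2+R_r(\mathbf x).$$
Since $R_r$ is a maximum of convex quadratic forms and $\mathbf L$ is invertible, $F_r$ has a unique minimizer $\mathbf x^r$. The robust intervention is $\mathbf x^*=\mathbf x^\infty$.

The *factor gap* is
$$K_r(k)=\sup\frac{R_\infty(\mathbf x)}{R_r(\mathbf x)} .$$
The supremum ranges over networks of any size with depth at most $k$, and over interventions with $R_r(\mathbf x)>0$. We write $K_r^+(k)$ for the same supremum over networks of complements.

**Reduction to one agent at a time.** For a symmetric matrix $\mathbf Q$, define
$$S_r(\mathbf Q)=\max\Big\{\sum_{j,l}\mathbf Q_{jl}\langle\mathbf u_j,\mathbf u_l\rangle:\ \mathbf u_j\in\mathbb R^r,\ \|\mathbf u_j\|=1\Big\},$$
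with no limit on the dimension when $r=\infty$. This function is positively homogeneous and increasing in the semidefinite order.

Let $\mathbf D_i=\operatorname{diag}(v_{i1},\dots,v_{in})$, $\mathbf a_i=\mathbf D_i\bar{\mathbf y}$, and $\mathbf b_{ij}=\mathbf D_i\boldsymbol\ell_j$. Appendix A shows that $\sigma_i^r=\sum_j\mathbf L_{ij}^2t_j^r$, where $t_i^r=0$ in tier zero and otherwise
$$t_i^r=\sum_{h(j)=h(i)-1}v_{ij}^2\,t_j^r+S_r\Big(\mathbf a_i\mathbf a_i^\top+\sum_{h(j)\le h(i)-2}t_j^r\,\mathbf b_{ij}\mathbf b_{ij}^\top\Big).\tag{1}$$
Inside $S_r$, the first term represents new noise and the second inherited noise.

One factor is exact in two cases. In tiers one and two, the inherited term vanishes and $S_r(\mathbf a\mathbf a^\top)=(\sum_j|a_j|)^2$ for every $r$. In a network of complements with $\bar{\mathbf y}\ge0$, the matrix in (1) is entrywise nonnegative, so equal vectors $\mathbf u_j$ are optimal.

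## 3 Analysis

### 3.1 Main Theorem: Networks of Complements

**Theorem 1** *Assume Properties A and B, and consider networks of complements.*

*(a) (Two factors suffice.) For every $\mathbf x$, some worst-case profile has $\operatorname{rank}\mathbf B_i\le2$ for all $i$. Hence $F_2=F_\infty$, and the two-factor test yields the robust intervention.*

*(b) (Square-root law.) For every $k\ge1$,*
$$\pi\sqrt{\frac{k}{48}}-\frac{2\pi}{3}\ \le\ K_1^+(k)\ \le\ \pi\sqrt{\frac{k}{48}}+2 .$$
*The upper bound also applies to each agent's variance separately.*

*(c) (Reliable links.) Fix $\lambda\ge0$. Among networks with $m_{ij}\ge\lambda v_{ij}$ for all $i,j$, the one-factor gap at depth $k$ is at least $\pi\sqrt{k/(48(1+\lambda^2))}-2\pi/3$.*

Part (c) shows that the square-root growth does not rely on links changing sign. Any two-factor row can be realized as $\mathbf G_{ij}=m_{ij}+\sqrt2\,v_{ij}\langle\mathbf u_j,\boldsymbol\xi\rangle$, with $\boldsymbol\xi$ uniform on the unit circle. These links are surely nonnegative when $\lambda\ge\sqrt2$.

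**Proof sketch of Theorem 1.** Under complements, inherited noise rewards positive correlation between any two links. Nature can therefore fold her vectors onto a half circle without loss, which gives (a).

For (b), suppose that the one-factor test already understates inherited noise by a multiple $\rho$. Arrange an agent's suppliers on a line, and let each upstream shock hit a window of width $\delta$. To create new noise with one factor, Nature must flip signs somewhere on the line, which sacrifices a share of order $\delta$ of the inherited noise. With two factors she can rotate gradually and sacrifice a share of order $\delta^2$. When one factor just breaks even, the net gain from two is about $(\pi\delta-\rho\delta^2)/12$, which peaks at $\pi^2/(48\rho)$. Lemmas B3 and B4 show that this is, to leading order, the largest possible gain. Each gain uses two tiers, so $\rho^2$ grows by about $\pi^2/48$ per tier. Appendices B and C contain the full proof.

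### 3.2 Networks with Mixed Signs

Define
$$\gamma_r=\frac2r\left(\frac{\Gamma((r+1)/2)}{\Gamma(r/2)}\right)^2 ,$$
so that $\gamma_1=2/\pi$, $\gamma_2=\pi/4$, and $\gamma_r=1-\frac1{2r}+O(r^{-2})$.

**Theorem 2** *Assume Properties A and B. For all integers $r,k\ge1$,*
$$K_r(k)=\gamma_r^{-\lfloor(k-1)/2\rfloor}.$$
*The upper bound also applies to each agent's variance separately. For fixed $\varepsilon>0$, the least $r$ with $K_r(k)\le1+\varepsilon$ is asymptotic to $k/(4\ln(1+\varepsilon))$ as $k\to\infty$.*

The exponent is about half the depth because a shock needs one tier to spread across several suppliers and another to be recombined. The number of factors needed for a given accuracy thus has a bound that depends on depth alone.

### 3.3 Applications

**Supply chains.** The rank-one property already fails with seven firms. Firm 0 receives $x_0=1$. Firms 1 and 2 each have a link from firm 0 with mean zero and variance one. Three distributors have deterministic links and outcomes
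$$y_3=1+y_1,\qquad y_4=y_1+y_2,\qquad y_5=-1+y_2 ,$$
so that $x_3=1$ and $x_5=-1$. Firm 6 has a link from each distributor with mean zero and variance one. All other allocations are zero. Then
$$\operatorname{Var}(y_6)=\|\mathbf u_3-\mathbf u_5\|^2+\|\mathbf u_3+\mathbf u_4\|^2+\|\mathbf u_4+\mathbf u_5\|^2 .$$
Signs give at most $8$, whereas unit vectors at angles $0$, $\pi/3$, and $2\pi/3$ give $9$.

**Repeated network games.** Let $\mathbf y(0)=\mathbf x$ and $\mathbf y(t)=\mathbf x+\mathbf G(t)\mathbf y(t-1)$ on an arbitrary graph, with cycles allowed. Suppose that rows are independent across agents and rounds, and that Nature chooses a law for each. Treating each agent-round pair as an agent gives an acyclic network of depth at most $k$ after $k$ rounds. The upper bound of Theorem 2 thus applies to the variances of $\mathbf y(k)$.

If mean links are nonnegative, Theorem 1-(a) and the upper bound in Theorem 1-(b) apply as well. They also apply if mean links are nonpositive, as in local public goods games, because $(-1)^t\mathbf y(t)$ then evolves on a network of complements.

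## 4 Comparative Statics

### 4.1 The Cost of Planning with Too Few Factors

A DM who trusts the $r$-factor test chooses $\mathbf x^r$, and her true worst-case loss is $F_\infty(\mathbf x^r)$.

**Proposition 1** *Assume Properties A and B. Over networks of depth at most $k$ and all $(\mathbf z,\mathbf x^0,\mathbf C)$ with $F_\infty(\mathbf x^*)>0$, the supremum of $F_\infty(\mathbf x^r)/F_\infty(\mathbf x^*)$ lies between $K_r(k)/4$ and $K_r(k)$. The same holds for networks of complements, with $K_r^+(k)$ in place of $K_r(k)$.*

### 4.2 Effective Depth

Depth overstates the danger when long paths carry little risk. Suppose that $R_\infty(\mathbf x)>0$, and multiply every link variance by $\zeta$. Let $\eta$ be the right derivative of $\ln R_\infty(\mathbf x)$ with respect to $\ln\zeta$ at $\zeta=1$.

**Proposition 2** *Assume Properties A and B. In a network of complements of depth $k$, we have $1\le\eta\le k$ and*
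$$R_\infty(\mathbf x)\le3\sqrt\eta\,R_1(\mathbf x).$$

A one-factor test can therefore be badly wrong only where risk is highly elastic in link variances. By Theorem 1-(b), the exponent $1/2$ cannot be lowered.

## 5 Conclusion

In acyclic networks with independent rows, the number of factors that a stress test needs depends on the signs of the mean links. Under complements, a second factor removes an error that can grow as the square root of depth. With mixed signs, a uniform guarantee requires a number of factors proportional to depth. Our lower bounds use large, specially designed networks, so they describe guarantees rather than typical errors. We have not treated dependence across rows, or cycles whose links are drawn only once.

## A Decomposition

Let $e_i=\sum_j(\mathbf G_{ij}-m_{ij})y_j$. Then $(\mathbf I-\overline{\mathbf G})\mathbf y=\mathbf x+\mathbf e$, so $\mathbf y=\bar{\mathbf y}+\sum_je_j\boldsymbol\ell_j$.

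List the agents in order of tier. The outcomes of $i$'s parents are functions of earlier rows, which are independent of row $i$. By induction, each $e_i$ is square integrable and has mean zero given the earlier rows. The $e_i$ are therefore uncorrelated. Writing $t_i=\mathrm E e_i^2$, we obtain
$$t_i=\langle\bar{\mathbf y},\mathbf B_i\bar{\mathbf y}\rangle+\sum_jt_j\langle\boldsymbol\ell_j,\mathbf B_i\boldsymbol\ell_j\rangle,\qquad\operatorname{Var}(y_i)=\sum_j\mathbf L_{ij}^2t_j.\tag{A.1}$$

The vector $\boldsymbol\ell_j$ equals one at $j$ and is otherwise supported on the descendants of $j$. The matrix $\mathbf B_i$ is supported on the parents of $i$. Hence the $j$th term of the first sum is zero if $h(j)\ge h(i)$, and it equals $v_{ij}^2t_j$ if $h(j)=h(i)-1$.

All coefficients in (A.1) are nonnegative. Choosing the $\mathbf B_i$ optimally tier by tier therefore maximizes every $t_i$, and hence every variance, simultaneously. This gives (1). Every feasible $\mathbf B_i$ is the covariance matrix of a Gaussian row, so the maxima are attained.

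## B Inequalities for a Single Agent

Throughout, $c=\pi^2/48$ and $\mathbf u(\theta)=(\cos\theta,\sin\theta)$.

**Lemma B1 (Folding)** *If $\mathbf Q$ is symmetric and entrywise nonnegative, then $S_\infty(\mathbf a\mathbf a^\top+\mathbf Q)$ is attained by vectors $\mathbf u(\theta_j)$ with $\theta_j\in[0,\pi]$.*

**Proof.** Take optimal unit vectors $\mathbf u_j$. Choose a unit vector $\mathbf w$ with $\langle\mathbf w,\sum_ja_j\mathbf u_j\rangle=\|\sum_ja_j\mathbf u_j\|$, and let $\theta_j$ be the angle between $\mathbf u_j$ and $\mathbf w$. The first coordinate of $\sum_ja_j\mathbf u(\theta_j)$ equals $\|\sum_ja_j\mathbf u_j\|$. Applying Cauchy–Schwarz to the components orthogonal to $\mathbf w$ gives
$$\langle\mathbf u_j,\mathbf u_l\rangle\le\cos\theta_j\cos\theta_l+\sin\theta_j\sin\theta_l .$$
Replacing $\mathbf u_j$ by $\mathbf u(\theta_j)$ thus lowers neither part of the objective. ∎

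**Lemma B2 (Rounding)** *Let $\theta_j\in[0,\pi]$, let $\tau$ be uniform on $[0,\pi]$, and set $s_j=\operatorname{sign}(\tau-\theta_j)$. Let $\mathbf a$ be any vector, let $\boldsymbol\mu$ be a probability vector, and put $\Delta=1-\|\sum_j\mu_j\mathbf u(\theta_j)\|^2$. Then*

*(i) $\mathrm E\langle\mathbf a,\mathbf s\rangle^2\ge\frac8{\pi^2}\|\sum_ja_j\mathbf u(\theta_j)\|^2$;*

*(ii) $\mathrm E\langle\boldsymbol\mu,\mathbf s\rangle^2\ge1-\sqrt{2\Delta}$;*

*(iii) $\mathrm E\langle\boldsymbol\mu,\mathbf s\rangle^2\ge1-\frac4{\pi\sqrt3}\sqrt\Delta-\frac4\pi\Delta$.*

**Proof.** *Part (i).* Let $\mathbf n=(\sin\tau,-\cos\tau)$. Integration gives $\mathrm E[s_j\mathbf n]=\frac2\pi\mathbf u(\theta_j)$, so $\mathrm E[\langle\mathbf a,\mathbf s\rangle\mathbf n]=\frac2\pi\sum_ja_j\mathbf u(\theta_j)$. Moreover, $\mathrm E\langle\mathbf w,\mathbf n\rangle^2=\frac12$ for every unit vector $\mathbf w$. Cauchy–Schwarz gives (i).

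*Part (ii).* Let $\theta,\theta'$ be independent draws of the angles under $\boldsymbol\mu$, and let $g=\mathrm E|\theta-\theta'|$. Since $\mathrm E[s_js_l]=1-\frac2\pi|\theta_j-\theta_l|$, we have
$$\mathrm E\langle\boldsymbol\mu,\mathbf s\rangle^2=1-2g/\pi .$$
Also, $\Delta=\mathrm E[1-\cos(\theta-\theta')]\ge\frac2{\pi^2}\mathrm E(\theta-\theta')^2\ge2g^2/\pi^2$. This gives (ii).

*Part (iii).* Write $\mathrm E\,\mathbf u(\theta)=q\,\mathbf u(\varphi)$ with $q\in[0,1]$ and $\varphi\in[0,\pi]$, so that $\Delta=1-q^2$. Put $Y=2\sin\frac{\theta-\varphi}2$ and
$$\nu^2=\mathrm EY^2=2(1-q)=\frac{2\Delta}{1+q}.$$
Then $\nu^2\le2\Delta$. Since $2/(1+q)\le2-q^2$, we also have $\nu^2\le\Delta(1+\Delta)$, and so $\nu\le\sqrt\Delta+\Delta/2$.

The power series of $\arcsin$ has nonnegative coefficients, and $\theta-\varphi=2\arcsin(Y/2)$. Hence
$$|\theta-\varphi-Y|\le\tfrac{\pi-2}4Y^2\le Y^2/3 .$$
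Let $Y'$ be an independent copy of $Y$, and let $\chi$ be their quantile function. Cauchy–Schwarz gives Glasser's inequality,
$$\mathrm E|Y-Y'|=2\int_0^1(2p-1)\chi(p)\,dp\le\frac{2\nu}{\sqrt3}.$$
Therefore $g\le\frac2{\sqrt3}\nu+\frac23\nu^2\le\frac2{\sqrt3}\sqrt\Delta+2\Delta$, which gives (iii). ∎

**Lemma B3 (Largest gain)** *Let $\mathbf Q=\mathbf A\mathbf A^\top$ with $\mathbf A$ entrywise nonnegative, and let $\rho>\pi/2$. For every $\mathbf a$,*
$$S_\infty(\mathbf a\mathbf a^\top+\rho\mathbf Q)\le\Big(\rho+\frac c{\rho-\pi/2}\Big)S_1(\mathbf a\mathbf a^\top+\mathbf Q).$$

**Proof.** The case $\mathbf Q=\mathbf 0$ is immediate. Otherwise write $\mathbf Q=\sum_pw_p\boldsymbol\mu_p\boldsymbol\mu_p^\top$ with probability vectors $\boldsymbol\mu_p$ and weights $w_p>0$. Let $W=\sum_pw_p$ and $V=S_1(\mathbf a\mathbf a^\top+\mathbf Q)$. Equal signs give $V\ge W$.

Take angles that attain the left side, as in Lemma B1. Put $Z=\|\sum_ja_j\mathbf u(\theta_j)\|$, and let $\Delta$ be the $w$-weighted average of the numbers $1-\|\sum_j\mu_{pj}\mathbf u(\theta_j)\|^2$. The left side then equals $Z^2+\rho W(1-\Delta)$. Lemma B2-(i), Lemma B2-(iii), and the concavity of the square root give
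$$V\ge\frac8{\pi^2}Z^2+W\Big(1-\frac4{\pi\sqrt3}\sqrt\Delta-\frac4\pi\Delta\Big).$$
Solving for $Z^2$, we find
$$Z^2+\rho W(1-\Delta)\le\frac{\pi^2}8(V-W)+W\Big[\rho+\frac\pi{2\sqrt3}\sqrt\Delta-\Big(\rho-\frac\pi2\Big)\Delta\Big].$$
Maximizing over $\sqrt\Delta$ bounds the bracket by $\rho+c/(\rho-\pi/2)$. This number exceeds $\pi^2/8$ and $V-W\ge0$, so the claim follows. ∎

**Lemma B4 (Attainable gain)** *For every $\rho\ge1$, there are a vector $\mathbf a$ and a matrix $\mathbf Q=\mathbf A\mathbf A^\top$, with $\mathbf A$ entrywise nonnegative and $W=\langle\mathbf 1,\mathbf Q\mathbf 1\rangle>0$, such that*
$$S_1(\mathbf a\mathbf a^\top+\mathbf Q)=W,\qquad S_2(\mathbf a\mathbf a^\top+\rho\mathbf Q)\ge\Big(\rho+\frac c{\rho+2\pi/3}\Big)W .$$

**Proof.** *Step 1: Construction.* Let $\delta=\pi/(2(\rho+2\pi/3))$, which is less than one. Partition $[-\delta/2,\pi+\delta/2]$ into intervals $I_1,\dots,I_d$. For $\tau\in[0,\pi]$, define a probability vector $\boldsymbol\mu(\tau)$ by
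$$\mu_j(\tau)=\big|I_j\cap[\tau-\delta/2,\tau+\delta/2]\big|/\delta .$$
Let $\omega(\tau)=\frac2\pi(\sin^2\tau+\delta/3)$, and set
$$\mathbf a=\sqrt{\frac\delta{3\pi}}\int_0^\pi\boldsymbol\mu(\tau)\cos\tau\,d\tau,\qquad\mathbf Q=\int_0^\pi\omega(\tau)\boldsymbol\mu(\tau)\boldsymbol\mu(\tau)^\top d\tau .$$
Then $W=1+2\delta/3$. By Carathéodory's theorem, $\mathbf Q$ is a finite nonnegative combination of the matrices $\boldsymbol\mu(\tau)\boldsymbol\mu(\tau)^\top$, so it has the required form. Integrals without limits below run over $[0,\pi]$.

*Step 2: An integral inequality.* Every Lipschitz function $H:[0,\pi]\to[-1,1]$ satisfies
$$\Big(\int H\cos\tau\,d\tau\Big)^2\le2\int|H'|\sin^2\tau\,d\tau.\tag{B.1}$$
To see this, put $\psi(\xi)=|H(\arcsin\xi)-H(\pi-\arcsin\xi)|$ for $\xi\in[0,1]$. The substitution $\xi=\sin\tau$ gives $|\int H\cos\tau\,d\tau|\le\int_0^1\psi$. We have both $\psi\le2$ and $\psi(\xi)\le\int_{\{\sin\tau>\xi\}}|H'|\,d\tau$. Hence
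$$\Big(\int_0^1\psi\Big)^2=2\int_0^1\psi(\xi)\int_0^\xi\psi(\xi')\,d\xi'\,d\xi\le4\int_0^1\xi\,\psi(\xi)\,d\xi\le2\int|H'|\sin^2\tau\,d\tau .$$

*Step 3: One factor.* For a sign vector $\mathbf s$, let $f(\tau)=\langle\mathbf s,\boldsymbol\mu(\tau)\rangle$. Then $|f|\le1$ and $f$ is $(2/\delta)$-Lipschitz. Following Modica and Mortola, set $H=(3f-f^3)/2$. This function satisfies
$$|H|\le1,\qquad|H'|\le\frac3\delta(1-f^2),\qquad|H-f|\le\frac12(1-f^2).$$
Both $\int f\cos\tau\,d\tau$ and $\int H\cos\tau\,d\tau$ lie in $[-2,2]$, so their squares differ by at most $2\int(1-f^2)\,d\tau$. By (B.1),
$$\langle\mathbf a,\mathbf s\rangle^2\le\frac\delta{3\pi}\int\Big(\frac6\delta\sin^2\tau+2\Big)(1-f^2)\,d\tau=\int\omega\,(1-f^2)\,d\tau=W-\langle\mathbf s,\mathbf Q\mathbf s\rangle .$$
Thus $S_1(\mathbf a\mathbf a^\top+\mathbf Q)\le W$ for every partition, and $\mathbf s=\mathbf 1$ gives equality.

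*Step 4: Two factors.* Let $\theta_j$ be the midpoint of $I_j$, and put $\kappa=\sin(\delta/2)/(\delta/2)$. As the mesh tends to zero, $\sum_j\mu_j(\tau)\mathbf u(\theta_j)\to\kappa\,\mathbf u(\tau)$ uniformly in $\tau$. Since $\int\mathbf u(\tau)\cos\tau\,d\tau=(\pi/2,0)$, the value of these vectors for $\mathbf a\mathbf a^\top+\rho\mathbf Q$ tends to $\kappa^2(\pi\delta/12+\rho W)$.

Now $\kappa^2\ge1-\delta^2/12$, and consequently $\kappa^2/W>1-2\delta/3$. The limiting value divided by $W$ therefore strictly exceeds
$$\rho+\frac{\pi\delta-(\rho+2\pi/3)\delta^2}{12}=\rho+\frac c{\rho+2\pi/3}.$$
A sufficiently fine partition completes the proof. ∎

**Lemma B5 (Known)** *For every positive semidefinite $\mathbf Q$, we have $S_\infty(\mathbf Q)\le S_r(\mathbf Q)/\gamma_r$. The constant $1/\gamma_r$ is best possible.*

The inequality is Theorem 1 of Briët, de Oliveira Filho, and Vallentin (2009). Sharpness is due to Briët, Buhrman, and Toner (2009). We recall their argument in the finite form that we need.

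Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^m$ with $m>r$, so that $\mathrm E\|\mathbf g\|=\sqrt{m\gamma_m}$. Let $\tilde{\mathbf g}$ be a function of $\mathbf g$ that takes finitely many nonzero values $\mathbf g_j$ with probabilities $p_j$, and that satisfies $\mathrm E\|\mathbf g-\tilde{\mathbf g}\|\le\varepsilon$. Put $\mathbf Q_{jl}=p_jp_l\langle\mathbf g_j,\mathbf g_l\rangle$. Viewing $\mathbf u$ as a function of $\tilde{\mathbf g}$, the objective in $S_r(\mathbf Q)$ is $\|\mathrm E[\mathbf u\tilde{\mathbf g}^\top]\|_F^2$.

For $\mathbf u\in\mathbb R^r$,
$$\|\mathrm E[\mathbf u\mathbf g^\top]\|_F\le\max\{\mathrm E\|\mathbf P\mathbf g\|:\mathbf P\in\mathbb R^{r\times m},\ \|\mathbf P\|_F=1\}=\sqrt{\gamma_r},$$
because $\mathrm E\|\mathbf P\mathbf g\|$ is concave and symmetric in the $r$ squared singular values of $\mathbf P$. Thus $\sqrt{S_r(\mathbf Q)}\le\sqrt{\gamma_r}+\varepsilon$. Taking $\mathbf u=\tilde{\mathbf g}/\|\tilde{\mathbf g}\|$, and bounding the Frobenius norm below by the trace divided by $\sqrt m$, gives $\sqrt{S_\infty(\mathbf Q)}\ge\sqrt{\gamma_m}-\varepsilon$. Finally, let $\varepsilon\to0$ and $m\to\infty$.

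## C Proofs

Fix $r$. An agent $o$ with $\sigma_o^r>0$ has *ratio* $\sigma_o^\infty/\sigma_o^r$. The lower bounds use two operations on networks.

**Magnification.** Delete all agents except $o$ and its ancestors. Adjust $x_o$ so that $\bar y_o=0$, which changes no variance. Then multiply row $o$ and $x_o$ by $T>0$. This multiplies $\sigma_o^r$ and $\sigma_o^\infty$ by $T^2$, and it leaves $\bar{\mathbf y}$ and the other variances unchanged. It does not raise the depth, and it preserves every inequality $m_{ij}\ge\lambda v_{ij}$.

A suitable $T$ normalizes $\sigma_o^r$ to one. Alternatively, as $T\to\infty$, the quotient $R_\infty/R_r$ tends to the ratio of $o$, and eventually $R_r\ge\|\bar{\mathbf y}\|^2$. For lower bounds, it thus suffices to exhibit one agent with a large ratio.

**Stacking.** Start with a network of depth at most $k$ in which $\bar y_o=0$, $\sigma_o^r=1$, and $\sigma_o^\infty\ge\rho$. Fix $\mathbf a\in\mathbb R^d$, $\mathbf A\in\mathbb R^{d\times m}$, and $\lambda\ge0$. Take $m$ disjoint copies of the network, and let $o_p$ be the $p$th copy of $o$.

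Add $d$ relay agents. Relay $j$ receives the allocation $a_j$ and has a deterministic link $\mathbf A_{jp}$ from each $o_p$. Finally, add an agent $o'$ whose link from each relay has mean $\lambda$ and variance one. The new network has depth at most $k+2$.

The outcomes $y_{o_p}$ are independent with mean zero. Let $\mathbf A^p$ denote the $p$th column of $\mathbf A$, and let $\mathbf B$ be the covariance matrix of the links into $o'$. Then
$$\operatorname{Var}(y_{o'})=\langle\mathbf a,\mathbf B\mathbf a\rangle+\sum_p\operatorname{Var}(y_{o_p})\big(\langle\mathbf A^p,\mathbf B\mathbf A^p\rangle+\lambda^2\langle\mathbf 1,\mathbf A^p\rangle^2\big).$$
With $\mathbf Q=\mathbf A\mathbf A^\top$ and $W=\langle\mathbf 1,\mathbf Q\mathbf 1\rangle$, the ratio of $o'$ is therefore at least
$$\frac{S_\infty(\mathbf a\mathbf a^\top+\rho\mathbf Q)+\lambda^2\rho W}{S_r(\mathbf a\mathbf a^\top+\mathbf Q)+\lambda^2W}.\tag{C.1}$$
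We always begin with a single link of mean $\lambda$ and variance one, whose sender receives the allocation one. This network has depth one and ratio one.

**Proof of Theorem 1.** *Part (a).* Under complements, $\mathbf L=\sum_{p\ge0}\overline{\mathbf G}^p$ is entrywise nonnegative, and so is each $\mathbf b_{ij}$. Applying Lemma B1 in (1) shows, by induction on tiers, that two factors attain $t_i^\infty$ for every $i$.

*Upper bound in (b).* Let $\rho_h=\sqrt{ch}+2$. We show by induction that $t_i^\infty\le\rho_{h(i)}t_i^1$. In tiers $0$, $1$, and $2$, we have $t_i^\infty=t_i^1$.

Let $h=h(i)\ge3$. The first sum in (1) for $r=\infty$ is at most $\rho_{h-1}$ times the same sum for $r=1$. Put $\mathbf Q=\sum_{h(j)\le h-2}t_j^1\mathbf b_{ij}\mathbf b_{ij}^\top$. By monotonicity and Lemma B3, the second term for $r=\infty$ is at most
$$S_\infty(\mathbf a_i\mathbf a_i^\top+\rho_{h-2}\mathbf Q)\le\Big(\rho_{h-2}+\frac c{\rho_{h-2}-\pi/2}\Big)S_1(\mathbf a_i\mathbf a_i^\top+\mathbf Q).$$
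Since $2-\pi/2\ge\frac34\sqrt c$ and $\sqrt h\le\sqrt{h-2}+\frac32$,
$$\frac c{\rho_{h-2}-\pi/2}\le\frac{\sqrt c}{\sqrt{h-2}+3/4}\le\frac{2\sqrt c}{\sqrt h+\sqrt{h-2}}=\rho_h-\rho_{h-2}.$$
This closes the induction. Each $\sigma_i^r$ is a combination of the $t_j^r$ with nonnegative weights that do not depend on $r$, so $\sigma_i^\infty\le\rho_k\sigma_i^1$. Summing over $i$ gives the bound.

*Part (c) and the lower bound in (b).* Stack repeatedly with $r=1$, taking $\mathbf a$ and $\mathbf A$ from Lemma B4 and normalizing after each step. Every link satisfies $m_{ij}\ge\lambda v_{ij}$. Let $c_\lambda=c/(1+\lambda^2)$. By (C.1), a lower bound $\rho$ on the ratio becomes $\rho+c_\lambda/(\rho+2\pi/3)$ after one step. Hence $(\rho+2\pi/3)^2$ rises by at least $2c_\lambda$ per step, and it starts above $2c_\lambda$.

After $J=\lfloor(k-1)/2\rfloor$ steps, the depth is at most $2J+1\le k$ and
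$$(\rho+2\pi/3)^2\ge c_\lambda(2J+2)\ge c_\lambda k .$$
Magnification gives (c). The case $\lambda=0$ is the lower bound in (b). ∎

**Proof of Theorem 2.** Let $\rho_h=\gamma_r^{-\lfloor(h-1)/2\rfloor}$ for $h\ge1$. In tiers $0$, $1$, and $2$, we have $t_i^\infty=t_i^r$. Suppose that $t_j^\infty\le\rho_{h(j)}t_j^r$ in tiers $1,\dots,h-1$, and let $h(i)=h\ge3$.

Passing from $r$ to $\infty$ multiplies the first sum in (1) by at most $\rho_{h-1}$. By monotonicity, homogeneity, and Lemma B5, it multiplies the second term by at most $\rho_{h-2}/\gamma_r=\rho_h$. Hence $t_i^\infty\le\rho_ht_i^r$, and the upper bound follows as in Theorem 1.

For the lower bound, stack with $\mathbf a=\mathbf 0$, $\lambda=0$, and a factorization $\mathbf Q=\mathbf A\mathbf A^\top$ of a nearly extremal matrix from Lemma B5. By (C.1), each step multiplies the ratio by at least $S_\infty(\mathbf Q)/S_r(\mathbf Q)$, which can be made arbitrarily close to $1/\gamma_r$. Take $\lfloor(k-1)/2\rfloor$ steps and magnify.

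The last assertion follows from $\gamma_r<1$ and $\ln(1/\gamma_r)\sim1/(2r)$. ∎

**Proof of Proposition 1.** Let $K$ be the relevant gap. Since $F_r\le F_\infty\le KF_r$,
$$F_\infty(\mathbf x^r)\le KF_r(\mathbf x^r)\le KF_r(\mathbf x^*)\le KF_\infty(\mathbf x^*).$$

For the lower bound, note that $R_\infty/R_r$ never exceeds the largest ratio of an agent. Magnification therefore gives a network and an intervention $\hat{\mathbf x}$ for which $R:=R_r(\hat{\mathbf x})\ge\|\mathbf L\hat{\mathbf x}\|^2$ and $\rho:=R_\infty(\hat{\mathbf x})/R$ is arbitrarily close to $K$. Set $\mathbf x^0=\hat{\mathbf x}$, $\mathbf z=\mathbf L\hat{\mathbf x}$, and
$$\mathbf C=\frac{R-\|\mathbf L\hat{\mathbf x}\|^2}{\|\hat{\mathbf x}\|^4}\,\hat{\mathbf x}\hat{\mathbf x}^\top+T\mathbf P,$$
where $\mathbf P$ is the orthogonal projection onto $\hat{\mathbf x}^\perp$. Risk is homogeneous of degree two in $\mathbf x$, so
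$$F_r(\alpha\hat{\mathbf x})=R[(1-\alpha)^2+\alpha^2],\qquad F_\infty(\alpha\hat{\mathbf x})=R[(1-\alpha)^2+\rho\alpha^2].$$
Thus $0<F_\infty(\mathbf x^*)\le F_\infty(\mathbf 0)=R$.

As $T\to\infty$, the bound $F_r(\mathbf x^r)\le R/2$ keeps $\mathbf x^r$ bounded and forces $\mathbf P\mathbf x^r\to\mathbf 0$. Every limit point then minimizes $F_r$ on the line through $\hat{\mathbf x}$, so $\mathbf x^r\to\hat{\mathbf x}/2$. Dropping the nonnegative penalty term gives $\liminf F_\infty(\mathbf x^r)\ge R(1+\rho)/4$, which proves the claim. ∎

**Proof of Proposition 2.** Iterating (A.1) writes the total variance as a sum over chains $i_1,\dots,i_m$ with strictly increasing positive tiers. Each chain contributes
$$\langle\bar{\mathbf y},\mathbf B_{i_1}\bar{\mathbf y}\rangle\,\prod_{l=2}^m\langle\boldsymbol\ell_{i_{l-1}},\mathbf B_{i_l}\boldsymbol\ell_{i_{l-1}}\rangle\,\|\boldsymbol\ell_{i_m}\|^2\ \ge\ 0 .$$
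Scaling the variances by $\zeta$ multiplies this term by $\zeta^m$, where $1\le m\le k$. Hence $R_\infty$ is convex in $\zeta$, the derivative $\eta$ exists, and $1\le\eta\le k$.

Fix a worst-case profile of the folded form in Lemma B1. Let $\bar m$ be the mean length of a chain, weighted by its contribution under this profile. The scaled profile remains feasible as $\zeta$ increases, so $\bar m\le\eta$.

Let $p=1/\sqrt{2\eta}$. Independently for each row, round its angles as in Lemma B2 with probability $p$, and otherwise set all its signs to $+1$. This yields a random one-factor profile. By Lemma B2-(i), the first factor of a chain retains at least the share $8p/\pi^2$ of its value in expectation.

Each later factor involving a covariance matrix is a nonnegative multiple of a quantity $1-\Delta$ as in Lemma B2. By part (ii) of that lemma, its expectation after rounding is at least the same multiple of $1-p\sqrt{2\Delta}$. Since $p^2\le1/2$,
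$$1-p\sqrt{2\Delta}-(1-p^2)(1-\Delta)\ge\big(p-\sqrt{\Delta/2}\big)^2\ge0 .$$
Each such factor therefore retains at least the share $1-p^2$.

No row appears twice in a chain, so the expectations multiply. By Jensen's inequality,
$$R_1\ge\frac{8p}{\pi^2}(1-p^2)^{\bar m-1}R_\infty\ge\frac{8p}{\pi^2}(1-p^2)^{\eta-1}R_\infty .$$
Finally, $(\eta-1)\ln(1-p^2)\ge-(\eta-1)/(2\eta-1)\ge-1/2$. Hence
$$R_\infty\le\frac{\pi^2}8\sqrt{2e\eta}\,R_1\le3\sqrt\eta\,R_1 .\qquad∎$$
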